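# Worst-case overshoot of periodic event-triggered consensus with individual gains under directed topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transient behavior of the periodic event-triggered consensus algorithm of Liu, Ji and Zhang is studied on fixed digraphs without delay. If every sample is broadcast, the states stay in their initial range. We determine how far event triggering can take them outside it. Let $\sigma\le 1/2$ bound the triggering parameters, and let each agent use any gain allowed by the known consensus condition. Over weighted digraphs with $n\ge3$ agents and a spanning tree, the worst overshoot factor within $T$ sampling periods is $\exp\Theta(\sigma\min\{n,\ln T\})$, provided that $\sigma^2T$ exceeds an absolute constant. Over unweighted acyclic digraphs it is $\exp\Theta(\min\{\sigma^2n,\sigma\ln T\})$, provided that $\sigma n$ also exceeds an absolute constant. The main tool is a dissipation inequality for $p$th powers, with $p$ of order $1/\sigma$. The lower bounds use cascades with widely separated gains.

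## 1 Introduction

In a standard consensus iteration each new state is a convex combination of old ones. The range of the states therefore never grows, whatever the size of the network [9]. This matters whenever the states are positions or set points that must stay within limits while agreement is being reached.

Event-triggered algorithms replace current states by the most recently transmitted ones; see [2] and the survey [11]. Thresholds proportional to the local disagreement of broadcast values were used by Garcia et al. [3] for undirected graphs and by Nowzari and Cortés [10] for balanced digraphs. General digraphs were treated in [16], asynchronous sampling in [8], and a family of Lyapunov functions in [15]. Liu, Ji and Zhang [6] combined individual gains $\delta_i$ with a threshold computed at the preceding sample. They proved consensus for every sampling period and every digraph with a spanning tree, under the local condition $0<\sigma_i<1-2\delta_i$.

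These are convergence results. On a strongly connected digraph, the quadratic function used in [6] and [10] also bounds the excursion of agent $i$ by a factor of order $w_i^{-1/2}$, where $w_i$ is its weight in the consensus value. That weight can be arbitrarily small, and the bound does not improve as $\sigma_i\to0$. Transient or cost guarantees have been obtained for other event-triggered designs [4, 7], and amplification in large linear networks is the subject of string stability and scale fragility [13, 14]. We know of no earlier determination of the overshoot caused by the trigger of [6].

This paper determines it for fixed topologies without delay. Let $\sigma<1$ bound all the $\sigma_i$.

- First, on every weighted digraph the overshoot is at most of order $T^{1/p}$ in $T$ periods, where $p\ge 2/(17\sigma)$. It is also at most exponential in $n$. The constants depend only on $\sigma$.
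- Second, for every $\sigma>0$ there are unweighted acyclic networks that satisfy the conditions of [6] and have arbitrarily large overshoot. Their gains are widely separated.
- Third, for $\sigma\le1/2$ and $T\ge10^9/\sigma^2$, the upper and lower bounds agree up to absolute constants in the exponent. This holds for weighted digraphs with $n\ge3$, and for unweighted acyclic digraphs with $n\ge10^6/\sigma$.

The proof uses a storage function that contains the measurement error, a standard device in event-triggered control [12]. That $L^p$ contractivity can hold for a bounded range of $p$ when a maximum principle fails is known for differential operators [1]. No result from these two works is needed.

*Notations:* $\mathcal I_n=\{1,\dots,n\}$, and $\mathrm e$ is Euler's number. The symbol $T$ denotes a positive integer. The constants implied by $\Theta(\cdot)$ are absolute.

## 2 Preliminaries

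A weighted digraph on $\mathcal I_n$ is given by weights $a_{ij}\ge0$ with $a_{ii}=0$. Agent $j$ is a neighbor of agent $i$ if $a_{ij}>0$. The digraph is *unweighted* if every $a_{ij}$ is 0 or 1. Put $d_i=\sum_ja_{ij}$ and $P_{ij}=a_{ij}/d_i$. If $d_i=0$, put $P_{ii}=1$ and $P_{ij}=0$ for $j\neq i$.

Let $y_i$ be the last value broadcast by agent $i$, with $y_i(0)=x_i(0)$. The algorithm of [6] without delay is

$$\dot x_i=\frac{\delta_i}{h}\sum_jP_{ij}(y_j-y_i),$$

with events checked at multiples of $h$. Rescaling time, we take $h=1$. Define

$$v_i=\sum_jP_{ij}y_j,\qquad g_i=v_i-y_i,\qquad V_i=\sum_jP_{ij}(y_j-v_i)^2,$$

$$r_i^2=\sum_jP_{ij}(y_j-y_i)^2=g_i^2+V_i,\qquad r_i\ge0 .$$

At the integer times $l$, the dynamics and the triggering condition of [6] read

$$x_i(l+1)=x_i(l)+\delta_ig_i(l),\tag{1}$$

$$y_i(l+1)=\begin{cases}x_i(l+1),&|x_i(l+1)-y_i(l)|>\frac12\sqrt{\sigma_i}\,r_i(l),\\ y_i(l),&\text{otherwise.}\end{cases}\tag{2}$$

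For $0<\sigma<1$, call the system *$\sigma$-admissible* if

$$\delta_i>0,\qquad 0<\sigma_i<1-2\delta_i,\qquad \sigma_i\le\sigma,\qquad i\in\mathcal I_n.\tag{3}$$

By [6, Theorem 2], such a system reaches consensus on every unweighted digraph with a spanning tree.

The dynamics commute with a common translation or scaling of the states. We therefore assume throughout that $x(0)\in[-1,1]^n$. Each $x_i$ is affine between samples, so it suffices to bound it at integer times.

Let $\Omega(n,T,\sigma)$ be the supremum of $|x_i(l)|$ over $i\in\mathcal I_n$, $0\le l\le T$, all such initial states, and all $\sigma$-admissible systems on weighted digraphs with a spanning tree. Let $\Omega_0(n,T,\sigma)$ be the same supremum restricted to unweighted acyclic digraphs. If every sample were broadcast, both would equal 1.

## 3 Upper bounds on the overshoot

### 3.1 Systems under an arbitrary topology

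No connectivity is assumed in this section. Set

$$p=2+\frac{(1-\sqrt\sigma)^2}{8\sigma},\qquad q=\frac p2,\qquad \nu=\frac{14(q-1)}q,\qquad K=1+\frac1\nu.\tag{4}$$

Minimizing $p\sigma=2\sigma+(1-\sqrt\sigma)^2/8$ gives $p\ge2/(17\sigma)$. For $\sigma\le1/2$ we have $2K+1\le17$. We use twice the inequality

$$t^s\le \mathrm e^{-s(1-t)}\le\frac1{1+s(1-t)},\qquad 0\le t\le1,\ s>0.\tag{5}$$

Define $\phi(t)=t^q$ for $t\ge1$. For $0\le t\le1$, define

$$\phi(t)=\frac{t}{1+(q-1)(1-t)},\qquad\text{so that}\qquad \phi'(t)=\frac q{[1+(q-1)(1-t)]^2}.$$

The function $\phi$ is increasing, convex and continuously differentiable, and $\phi(t)\ge t^q$ by (5). For each agent put

$$\alpha_i=\frac{1+\sigma_i}2,\qquad z_i=y_i+\frac{x_i-y_i}{\alpha_i},\qquad f_i=|y_i|^p,$$

$$S_i=(1-\alpha_i)f_i+\alpha_if_i\,\phi(z_i^2/y_i^2).$$

When $y_i=0$, put $S_i=\alpha_i|z_i|^p$. Since $x_i=(1-\alpha_i)y_i+\alpha_iz_i$, convexity gives

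$$S_i\ge(1-\alpha_i)f_i+\alpha_i|z_i|^p\ge|x_i|^p,\qquad S_i\ge\frac{1-\sigma}2f_i.\tag{6}$$

Also $S_i=f_i$ whenever $x_i=y_i$, so $S_i(0)\le1$.

**Lemma 1.** *Along every solution of a $\sigma$-admissible system there are numbers $D_i(l)\ge0$ such that*

$$S_i(l+1)-S_i(l)\le\delta_i\Big[\sum_jP_{ij}f_j(l)-f_i(l)-D_i(l)\Big],\tag{7}$$

$$S_i(l+1)\le K\,[f_i(l+1)+D_i(l)].\tag{8}$$

**Proof.** Drop the index $i$ and the time $l$, and mark values at time $l+1$ by a plus sign. Put $F=\sum_jP_{ij}f_j$. By (3), $\delta<1-\alpha$. Hence

$$x^+=(1-\alpha-\delta)y+\alpha z+\delta v\tag{9}$$

is a convex combination.

Suppose that an event occurs. By (9) and (6),

$$S^+=f^+=|x^+|^p\le(1-\alpha-\delta)f+\alpha|z|^p+\delta F\le S+\delta(F-f).$$

Both claims then hold with $D=0$.

Suppose that no event occurs, and put $\mu=\sqrt{\sigma_i}/\alpha$. Then

$$y^+=y,\qquad z^+=z+\delta g/\alpha,\qquad |z^+-y|\le\mu r/2.\tag{10}$$

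The choice (4) ensures that

$$\frac{1-\mu}{\mu^2}=\frac{(1-\sqrt{\sigma_i})^2(1+\sigma_i)}{4\sigma_i}\ge4(q-1).$$

Let $\zeta=|z^+|$ and $W=\sum_jP_{ij}y_j^2=y^2+2yg+r^2$. Jensen's inequality gives $W^q\le F$. Using $|g|\le r$ and (10), we obtain

$$\begin{aligned}\alpha(\zeta^2-z^2)\le2\delta gz^+&\le\delta[W-y^2-(1-\mu)r^2]\\&\le\delta[W-y^2-16(q-1)(\zeta-|y|)^2].\end{aligned}\tag{11}$$

If $y=0$, convexity of $t^q$, (11) and Young's inequality give

$$S^+-S\le\delta q\zeta^{p-2}[W-16(q-1)\zeta^2]\le\delta[W^q-(16q-1)(q-1)\zeta^p].$$

Both claims then hold with $D=\nu\zeta^p$.

If $y\neq0$, homogeneity lets us assume $|y|=1$. By convexity of $\phi$ and (11),

$$S^+-S\le\delta\,\phi'(\zeta^2)\,[W-1-16(q-1)(\zeta-1)^2].\tag{12}$$

*Case 1: $\zeta\ge1$.* Put $t=\zeta^2$. Convexity of $t^q$ gives $\phi'(t)(W-t)\le W^q-t^q$. Moreover,

$$\begin{aligned}\phi'(t)(t-1)-(t^q-1)&=\phi'(t)\int_1^t\big[1-(s/t)^{q-1}\big]ds\\&\le(q-1)\phi'(t)(t-1-\ln t)\\&\le2(q-1)\phi'(t)(\zeta-1)^2.\end{aligned}$$

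Here we used $1-(s/t)^{q-1}\le(q-1)\ln(t/s)$ and $\ln\zeta\ge(\zeta-1)-(\zeta-1)^2/2$. Substitution in (12) yields

$$S^+-S\le\delta[F-1-14q(q-1)\zeta^{p-2}(\zeta-1)^2].$$

Since $\zeta^q-1\le q\zeta^{q-1}(\zeta-1)$, inequality (7) holds with $D=\nu(\zeta^q-1)^2$. By the Cauchy–Schwarz inequality,

$$S^+\le\zeta^p=[1+(\zeta^q-1)]^2\le(1+1/\nu)(1+D),$$

which is (8).

*Case 2: $\zeta<1$.* Put $\xi=(q-1)(1-\zeta^2)$, $\omega=(1+\xi)^{-2}$ and $s=1/(q-1)$. Then $\phi'(\zeta^2)=q\omega$. Young's inequality gives $q\omega W\le W^q+(q-1)\omega^{1+s}$. Together with (5), this yields

$$\begin{aligned}q\omega(W-1)-(W^q-1)&\le1-\omega-(q-1)\omega(1-\omega^s)\\&\le1-\omega-\frac{\omega(1-\omega)}{1+s(1-\omega)}\le\frac q{q-1}(1-\omega)^2.\end{aligned}$$

Furthermore,

$$(1-\omega)^2=\omega\Big(1+\xi-\frac1{1+\xi}\Big)^2\le4\omega\xi^2\le16\omega(q-1)^2(1-\zeta)^2.$$

Thus (12) gives (7) with $D=0$. Finally $S^+\le1=f^+$, so (8) holds. ∎

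The first consequence is independent of the digraph and of the number of agents.

**Theorem 1.** *For every $\sigma$-admissible system on a weighted digraph, every $i$ and every $T$,*

$$|x_i(T)|^p\le\mathrm e\Big(1+\frac{2\delta_iT}{1-\sigma}\Big),\qquad \frac1T\sum_{l=0}^{T-1}|y_i(l)|^p\le\frac{2\mathrm e}{1-\sigma}.\tag{13}$$

**Proof.** Let $\theta=T/(T+1)$ and $\Phi_i=\sum_{l<T}\theta^{l+1}f_i(l)$. Summation by parts gives

$$\sum_{l<T}\theta^{l+1}[S_i(l+1)-S_i(l)]=\theta^TS_i(T)-S_i(0)+\frac1T\sum_{l<T}\theta^{l+1}S_i(l).$$

By (6) and (7),

$$\theta^T|x_i(T)|^p+\frac{1-\sigma}{2T}\Phi_i\le1+\delta_i\Big(\sum_jP_{ij}\Phi_j-\Phi_i\Big).\tag{14}$$

At an index maximizing $\Phi_i$, the right side is at most 1. Hence $\Phi_j\le2T/(1-\sigma)$ for all $j$. Since $\theta^T\ge1/\mathrm e$, the second bound follows. Substituting the bound on $\Phi_j$ in (14) gives the first. ∎

The second consequence is independent of time, of the weights and of the gains.

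**Theorem 2.** *For every $\sigma$-admissible system on a weighted digraph with $n$ agents,*

$$|x_i(l)|\le(2K+1)^{n/p}\qquad\text{for all } i \text{ and } l.$$

**Proof.** Let $U\subseteq\mathcal I_n$ be nonempty and let $M\ge1$. Suppose that $|x_j(l)|\le M$ for all $j\notin U$ and all $l$. The same bound then holds for $y_j$, which is a past value of $x_j$. We show that, for some $m\ge1$, there are $m$ agents of $U$ whose states are always bounded by $(2K+1)^{m/p}M$. The theorem follows by starting from $U=\mathcal I_n$ and $M=1$ and removing such agents repeatedly.

Let $\Delta=\mathrm{diag}\{\delta_1,\dots,\delta_n\}$, and let $Q$ be the principal submatrix of $I-\Delta+\Delta P$ indexed by $U$. It is nonnegative, its row sums are at most 1, and its diagonal entries exceed $1/2$. By the Perron–Frobenius theorem for nonnegative matrices [5], there is a probability vector $w$ on $U$ with

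$$w^{\mathsf T}Q=(1-\lambda)w^{\mathsf T},\qquad 0\le\lambda\le1/2 .$$

Summing the entries gives $\sum_{i\in U}w_i\delta_i\sum_{j\notin U}P_{ij}=\lambda$.

Write $\bar S,\bar f,\bar D$ for the averages with weights $w$, and put $E=\bar S-\lambda\bar f$. Averaging (7) gives

$$\bar S(l+1)\le E(l)+\lambda M^p-\lambda\bar D(l).\tag{15}$$

Subtract $\lambda\bar f(l+1)$ from both sides. By (8) and $E\le\bar S$,

$$E(l+1)\le E(l)+\lambda M^p-\frac\lambda KE(l+1).$$

Since $E(0)\le1$, induction gives $E(l)\le KM^p$. Then (15) gives $\bar S(l)\le(K+\frac12)M^p$ for all $l$.

For some $m$, the $m$th largest entry of $w$ is at least $2^{-m}$, because otherwise the entries would sum to less than 1. By (6), each of the $m$ agents of largest weight satisfies

$$|x_i(l)|^p\le2^m(K+\tfrac12)M^p\le(2K+1)^mM^p.$$

This proves the claim. ∎

**Remark 1.** For a strongly connected digraph, take $U=\mathcal I_n$. Then $\lambda=0$, the vector $w$ consists of the consensus weights, and $\bar S$ is nonincreasing. Hence $|x_i(l)|\le w_i^{-1/p}$, which improves the quadratic bound $w_i^{-1/2}$. On a connected, undirected, unweighted graph with equal gains, $w_i\ge n^{-2}$, so the overshoot is at most $n^{17\sigma}$.

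### 3.2 Systems under an unweighted acyclic topology

For this class the exponent in Theorem 2 can be reduced by another factor of order $\sigma$.

**Lemma 2.** *Consider a $\sigma$-admissible system. Let $M\ge1$, and suppose that $|v_i(l)|+\sqrt{\sigma V_i(l)}\le M$ for $l<T$. Then $|x_i(l)|\le M$ and $|y_i(l)|\le M$ for $l\le T$.*

**Proof.** By symmetry, it suffices to show that the inequalities $y,z\le M$ are preserved. At an event, $y^+=z^+=x^+\le M$ by (9). Otherwise (10) applies. If $g\le0$, then $z^+\le z$. If $g>0$, then $\mu/2\le\sqrt\sigma$ gives

$$z^+\le y+\sqrt\sigma\,(g+\sqrt V)\le v+\sqrt{\sigma V}\le M.\qquad∎$$

**Theorem 3.** *Let $\sigma\le1/8$. For every $\sigma$-admissible system on an unweighted acyclic digraph with $n$ agents,*

$$|x_i(l)|\le(1+8\sigma)^{\lceil2\sigma n\rceil}\qquad\text{for all } i \text{ and } l.$$

**Proof.** Order the agents so that each comes after its neighbors. Cut the list into consecutive blocks of $\lceil1/(2\sigma)\rceil$ agents, the last possibly shorter. There are at most $\lceil2\sigma n\rceil$ blocks. Suppose that the states in all earlier blocks are always bounded by $B\ge1$. We show, one agent at a time, that those in the current block are bounded by $M=(1+8\sigma)B$.

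An agent without neighbors is constant. For any other agent $i$, fix a time and assume by symmetry that $v_i\ge0$. Put $\gamma=M-v_i\ge0$. By Lemma 2, it is enough to prove $\sigma V_i\le\gamma^2$.

If $d_i\le1/\sigma$, then, summing over the neighbors,

$$V_i\le\frac1{d_i}\sum_j(M-y_j)^2\le\frac1{d_i}\Big[\sum_j(M-y_j)\Big]^2=d_i\gamma^2\le\frac{\gamma^2}{\sigma}.\tag{16}$$

If $d_i>1/\sigma$, at least half of the neighbors lie in earlier blocks. Hence $\gamma\ge(M-B)/2\ge2\sigma M$, and $V_i\le M^2-v_i^2\le2M\gamma\le\gamma^2/\sigma$. ∎

**Remark 2.** Lemma 2, (16) and induction on time show that there is no overshoot on any unweighted digraph whose in-degrees are at most $1/\sigma$. The networks below have in-degree of order $1/\sigma$, which is therefore the least possible order.

## 4 Lower bounds on the overshoot

Consider an agent that hears one value with large weight and the value 0 with small weight. The variance $V_i$ keeps its threshold positive, so its broadcasts alternate on the two sides of the neighbors' mean. For suitable weights the upper broadcast exceeds both inputs. A faster agent sees this broadcast as a constant and can overshoot it in turn. To repeat the effect, we must control the oscillation through all earlier changes of the input.

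### 4.1 Systems with a single follower

In this subsection let $0<\sigma\le1/250$, and set

$$\eta=\sigma/4\le10^{-3},\qquad d=\lceil100/\eta\rceil,\qquad \kappa=\sqrt{\eta/d}.$$

Then $\eta/11\le\kappa\le\eta/10$ and $1/d\le\kappa/10$.

Call a positive sequence $Y(l)$, $l\ge0$, *$H$-regular* if it has the following two properties.

- Every change has the form $Y(l)=(1+\kappa J)Y(l-1)$ with $\big||J|-1\big|\le6\eta$.
- The change instants, together with 0, are at least $H$ apart.

A *follower of $Y$* has triggering parameter $\sigma$. It hears $Y$ with weight $d$ and the constant 0 with weight 1. For such an agent,

$$v=\frac d{d+1}Y,\qquad V=\frac{v^2}d.$$

Its initial state is taken to be $(1-\kappa/2)v(0)$.

**Lemma 3.** *Let a follower of $Y$ have gain $\delta\le\eta/100$, and let $Y$ be $H$-regular with $H=15000/\delta$.*

*(i) Its broadcast sequence $y$ is $1/(4\delta)$-regular.*

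*(ii) If $l_0$ is 0 or a change instant of $Y$, then $y$ has a change instant $l_1\in(l_0,l_0+H)$ with $y(l_1)\ge(1+\sigma/160)Y(l_0)$.*

**Proof.** Use the normalized variables

$$b=\frac{y-v}{\kappa v},\qquad \varepsilon=\frac{x-y}{\kappa v},\qquad \Gamma(b)=\sqrt{1+\eta b^2}.$$

The threshold in (2) equals $\kappa v\,\Gamma(b)$. Each step consists of two moves, in this order.

(a) The variable $\varepsilon$ is replaced by $\varepsilon-\delta b$. If now $|\varepsilon|>\Gamma(b)$, an event replaces $(b,\varepsilon)$ by $(b+\varepsilon,0)$.

(b) If $Y$ changes, $(b,\varepsilon)$ is replaced by $(b-J,\varepsilon)/(1+\kappa J)$.

Let $b_*=(4-\eta)^{-1/2}$, so that $\Gamma(b_*)=2b_*\in[1,1+\eta]$. Let $\beta$ be the distance from $b$ to the set of odd multiples of $b_*$. Call the state *settled* if

$$\big||b|-b_*\big|\le0.1\qquad\text{and}\qquad|\varepsilon|\le1+\eta .$$

We prove by induction that the state is settled just before each change of $Y$ is applied.

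*Step 1: a change of the input.* We have $\big||J|-2b_*\big|\le7\eta$ and $|(1+\kappa J)^{-1}-1|\le\eta/9$. Hence move (b) takes a settled state to one with

$$|b|\le1.7,\qquad \beta\le0.1+8\eta,\qquad |\varepsilon|\le1+2\eta.\tag{17}$$

The initial state $(-1/2,0)$ also satisfies (17). We now follow a state satisfying (17) while the input is constant.

*Step 2: the first three events.* As long as $|b|\le3$, we have $1\le\Gamma(b)\le1+4.5\eta$, and $|\varepsilon|\le1+4.5\eta$ before each move (a). Every event therefore changes $b$ by an amount of modulus in $(1,1+5\eta]$. In particular it increases $\beta$ by at most $5\eta$.

After the first event, $b$ is within $0.1+13\eta$ of one of $\pm b_*,\pm3b_*,\pm5b_*$. Each later event changes $b$ in the direction opposite to its sign, because $\varepsilon$ starts from zero and has increments $-\delta b$. After the third event, therefore,

$$\big||b|-b_*\big|=\beta\le0.1+23\eta<0.15,\qquad\varepsilon=0 .$$

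*Step 3: contraction.* Suppose that $\varepsilon=0$ and $\big||b|-b_*\big|\le0.15$. The next event reverses the sign of $b$. It replaces $|b|$ by $G(|b|)+\chi$, where $G(s)=\Gamma(s)-s$ and $0<\chi\le\delta$. Now $G(b_*)=b_*$, and $-1+\eta/4\le G'\le0$ on $[0.35,0.66]$. The new distance $\beta'$ of $|b|$ from $b_*$ thus satisfies

$$\beta'\le(1-\eta/4)\beta+\eta/100\le\max\{0.1,\ \beta-\eta/100\}.$$

Consequently $\big||b|-b_*\big|\le0.1$ from event number 2303 onward. Between these later events $|\varepsilon|\le\Gamma(b)\le1+\eta$, so the state is settled. One of the events 2303 and 2304 leaves $b\ge0.4$.

*Step 4: timing.* Throughout Steps 2 and 3, $0.35\le|b|\le3$. Each event therefore takes at most

$$\frac{2+9\eta}{0.35\,\delta}+1\le\frac6\delta$$

steps, and the first 2304 events take fewer than $H$ steps. They all precede the next change of $Y$, which closes the induction. At the event that leaves $b\ge0.4$,

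$$y\ge(1+0.4\kappa)(1-\kappa/10)Y(l_0)\ge(1+0.29\kappa)Y(l_0)\ge(1+\sigma/160)Y(l_0).$$

This proves (ii).

An event multiplies $y$ by $1+\kappa J'$, where $J'=\varepsilon/(1+\kappa b)$. Since $1<|\varepsilon|\le1+5\eta$ and $|\kappa b|\le0.3\eta$, we have $\big||J'|-1\big|\le6\eta$. Finally, $\varepsilon=0$ at time 0 and after each event. During the next $1/(4\delta)$ steps $Y$ changes at most once, so $|\varepsilon|\le\frac34(1+\eta/9)<1$ and no event occurs. This proves (i). ∎

### 4.2 Systems under a cascade topology

**Theorem 4.** *Let $0<\sigma\le1/250$ and let $N\ge1$ be an integer. Put $R=60000$ and $T_N=200R^N/\sigma$. There is a $\sigma$-admissible system on an acyclic digraph with a spanning tree, with all $\sigma_i=\sigma$ and all initial states in $[0,1]$, in which some agent broadcasts a value of at least*

$$(1+\sigma/160)^N$$

*before time $T_N$. The digraph can be chosen weighted with $N+2$ agents, or unweighted with $1+(N+1)\lceil400/\sigma\rceil$ agents.*

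**Proof.** Take a root with no neighbors and state 0, together with agents labeled $0,\dots,N$.

Agent 0 hears only the root, starts at 1, and has gain $\sqrt\eta/T_N$. Up to time $T_N$ its error is at most its threshold $\sqrt\eta$, so its broadcast value stays equal to 1. By causality, we may compute the other agents on this interval as if that value were 1 forever. A constant sequence is $H$-regular for every $H$.

For $1\le k\le N$, let agent $k$ be a follower of agent $k-1$, with gain

$$\delta_k=\frac{\eta}{100}R^{k-N}.$$

Condition (3) holds, and all initial states lie in $[0,1]$. For $k\ge2$ we have $1/(4\delta_{k-1})=15000/\delta_k$. By Lemma 3(i) and induction, the lemma applies to every follower.

Starting from $l_0=0$, Lemma 3(ii) gives event times $l_1<\dots<l_N$ with

$$y_k(l_k)\ge(1+\sigma/160)\,y_{k-1}(l_{k-1}),\qquad l_N<\sum_{k=1}^N\frac{15000}{\delta_k}\le T_N .$$

This proves the weighted statement.

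For the unweighted statement, replace each of the agents $0,\dots,N$ by $d$ identical copies. Let every copy hear the root, and for $k\ge1$ let each copy of agent $k$ also hear all copies of agent $k-1$. The trajectories are unchanged. ∎

By [6, Theorem 2], all states in these networks converge to 0. Combining the bounds gives the main result.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $0<\sigma\le1/2$ and $T\ge10^9/\sigma^2$. If $n\ge3$, then*

$$c\,\sigma\min\{n,\ln T\}\le\ln\Omega(n,T,\sigma)\le C\,\sigma\min\{n,\ln T\}.$$

*If $n\ge10^6/\sigma$, then*

$$c\min\{\sigma^2n,\sigma\ln T\}\le\ln\Omega_0(n,T,\sigma)\le C\min\{\sigma^2n,\sigma\ln T\}.$$

**Proof.** Theorems 1 and 2 give

$$\ln\Omega_0\le\ln\Omega\le8.5\,\sigma\min\{n\ln17,\ 1+\ln(1+2T)\}.$$

If $\sigma\le1/8$ and $\sigma n\ge1$, Theorem 3 also gives $\ln\Omega_0\le24\sigma^2n$. If $\sigma>1/8$, then $\sigma n\le8\sigma^2n$. This proves the upper bounds.

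For the lower bounds, apply Theorem 4 with $\sigma'=\min\{\sigma,1/250\}\ge\sigma/125$. The assumption on $T$ gives $\sigma'T/200\ge\sqrt T\ge R$. Hence $T_N\le T$ whenever

$$N\le N_1:=\lfloor\tfrac12\log_RT\rfloor,$$

and $N_1\ge\frac14\log_RT$.

In the weighted case take $N=\min\{N_1,n-2\}$, noting that $n-2\ge n/3$. In the unweighted case put $d=\lceil400/\sigma'\rceil\le50001/\sigma$ and take

$$N=\min\{N_1,\lfloor(n-1)/d\rfloor-1\}.$$

The second entry is at least $n/(2d)$, because $n\ge19d$. In both cases let any unused agents hear only the root. The logarithm of the overshoot is at least $N\ln(1+\sigma'/160)$, which gives the lower bounds. ∎

**Remark 3.** The order $1/\sigma$ of the exponent in (13) is optimal. Let $\sigma\le1/250$ and $s>1800/\sigma$. Then $(1+\sigma/160)^s>R$. In the cascade of Theorem 4, the average of $|y_N(l)|^s$ over the first $\lceil T_N\rceil$ samples therefore tends to infinity with $N$. Thus the time-averaged moments of the broadcasts are bounded uniformly over all networks up to order $2/(17\sigma)$, and are not above order $1800/\sigma$.

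## 5 Numerical example

The following three-agent example shows one stage of the mechanism and can be checked by hand. Take all $\sigma_i=0.64$.

- Agent 1 has no neighbors and has state 0.
- Agent 2 hears agent 1, starts at 26, and has gain $0.001$. It has no event during $1\le l\le400$.
- Agent 3 hears agent 2 with weight 25 and agent 1 with weight 1. It starts at $24.9$ and has gain $0.1$.

Here $v_3=25$ and $V_3=25$. The error of agent 3 grows by $0.01$ per period, and its threshold is $0.4\sqrt{25.01}\approx2.0004$. At $l=201$ it broadcasts $26.91$, which lies outside the initial range $[0,26]$.

Its error then changes by $-0.191$ per period, against a threshold of about $2.141$. The value $26.91$ is therefore held until $l=213$. During such an interval, a faster follower sees a constant input larger than every initial state.

## 6 Conclusion

For the algorithm of [6] on fixed digraphs without delay, the worst-case overshoot has been determined up to absolute constants in the exponent, in the parameter ranges of Theorem 5. With individually chosen gains, no positive triggering parameter gives a bound that is uniform in both time and network size. A small parameter does force slow growth on every digraph.

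The constants have not been optimized, and those in the lower bound are far from practical values. Three questions remain open:

- Is the overshoot unbounded when all agents have the same gain and triggering parameter? The upper bounds apply to that case, but the cascade does not.
- For unweighted digraphs with cycles, is the exponent in $n$ of order $\sigma^2n$, of order $\sigma n$, or in between?
- Does Lemma 1 extend to the delayed algorithm of [6]?
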